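# Sharp GMRES convergence factors for multilevel Tau preconditioners with application to non-local evolutionary partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Hon, Chou and Lei showed that a symmetric positive definite multilevel Tau preconditioner gives mesh-independent GMRES convergence for all-at-once L1 discretizations of time-fractional equations of order $\alpha\in(0,1)$. Their convergence factor is never below $\sqrt{2/3}$, and it is $1-O((1-\alpha)^2)$ as $\alpha\to1$. We determine the true factor of the same preconditioner for the Laplacian, and for the standard constant-coefficient Riesz and Riemann–Liouville schemes of orders $\beta_i\ge2-\alpha$. In the worst case over meshes and initial residuals, non-restarted GMRES on the two-sided preconditioned system has the asymptotic factor
$$\rho_\alpha=\frac{\sin\frac{\alpha\pi}{3+\alpha}}{\sin\frac{\pi}{3+\alpha}} .$$
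This tends to $0$ as $\alpha\to0$ and behaves like $1-\frac\pi4(1-\alpha)$ as $\alpha\to1$. No choice of the spatial part of the preconditioner gives a smaller factor. For the remaining orders we prove an upper bound on the asymptotic factor that is strictly below the earlier one. The main tool is a matrix inequality between a sectorial Hessenberg Toeplitz matrix and its Tau approximation.

## 1. Introduction

Preconditioners diagonalized by the sine transform, known as Tau preconditioners, are a standard tool for ill-conditioned Toeplitz systems. For the symmetric matrices of Riesz fractional diffusion they confine the spectrum to $(1/2,3/2)$ [4]. Nonsymmetric systems have been treated by flipping them into symmetric ones [2, 3, 5], or by applying the generalized minimal residual (GMRES) method with a field-of-values estimate [6]. For all-at-once time-fractional systems there are also nonsymmetric preconditioners, which keep the triangular time matrix [7, 8] or replace it by a weighted circulant [9]. Those are different methods and are not studied here.

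The closest work is that of Huang, Hon, Chou and Lei [1]. They precondition the all-at-once matrix by a symmetric positive definite (SPD) Tau approximation $P$ of its symmetric part. Their main result [1, Theorem 5.1] is
$$\|\mathbf r_k\|\le\omega_0^k\|\mathbf r_0\|,\qquad \omega_0=\sqrt{\frac{2+4\varsigma^2}{3+4\varsigma^2}},\tag{1.1}$$
where $\varsigma\ge\frac32\tan\frac{\alpha\pi}2$, with equality for a symmetric spatial matrix. The proof encloses the field of values in a rectangle. Beckermann's theorem [10] gives a better bound from the same rectangle, but the rectangle itself is too large.

We show that the relevant set for the time direction is a circular segment, and we obtain the following results.

1. Under the hypotheses of [1] and an eigenvalue counting condition, the asymptotic factor is strictly smaller than the one given by the rectangle (Theorem 5.1). The counting condition holds for the standard schemes of Section 4.
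2. For these schemes, the worst-case asymptotic factor is exactly $\rho_\alpha$ if the spatial operator is the Laplacian or all $\beta_i\ge2-\alpha$. The lower bound $\rho_\alpha^k$ holds at every step $k$ and for every SPD spatial preconditioner (Theorem 5.3).
3. For the Laplacian, under an explicit lower bound on its smallest eigenvalue, adding a specified multiple of the identity to $P$ places the worst-case relative residual between $\rho_\alpha^k$ and $3\rho_\alpha^k$ (Theorems 5.2 and 5.3).

Several ideas have known antecedents. The use of a sector condition to control the coupling between past and future goes back to Helson and Szegő [12]. The half-plane bound in Lemma 5.1 is an approximate version of the domination of the restricted fractional Laplacian by the spectral one [13, 14]. Lemma 5.2 is a uniform version of the principle that compact perturbations preserve asymptotic Krylov rates [15]. The truncated powers in Lemma 5.3 are the usual test functions for Hardy inequalities; see, e.g., [16].

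Section 2 collects background material. Section 3 proves the matrix inequality and a GMRES bound for general Hessenberg Toeplitz factors. Section 4 describes the equations and their discretizations. The upper and lower bounds are proved in Section 5 and evaluated in Section 6.

## 2. Preliminary

Norms are Euclidean. For a real square matrix $A$, put $\mathcal H(A)=(A+A^\top)/2$ and $\mathcal S(A)=(A-A^\top)/2$. Kronecker sums are written $A_1\oplus A_2=A_1\otimes I+I\otimes A_2$. Whenever an angle $\theta\in(0,\pi/2)$ is given, we write
$$s=\sin\theta,\qquad c=\cos\theta .$$

### 2.1. Preliminaries on GMRES and fields of values

For $P$ SPD, let
$$W(A,P)=\{\mathbf x^*A\mathbf x/\mathbf x^*P\mathbf x:\ \mathbf x\in\mathbb C^n\setminus\{0\}\}.$$
This is the field of values of $P^{-1/2}AP^{-1/2}$. The quadratic form of a Kronecker sum is a sum of forms of its factors over the fibres of $\mathbf x$. Hence
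$$W(A_1\oplus A_2,P_1\oplus P_2)\subset\operatorname{conv}\big(W(A_1,P_1)\cup W(A_2,P_2)\big).\tag{2.1}$$

The worst relative residual after $k$ steps of non-restarted GMRES on a real matrix $Z$ is
$$e_k(Z)=\sup_{\mathbf r\in\mathbb R^n\setminus\{0\}}\ \min_{\deg p\le k,\ p(0)=1}\frac{\|p(Z)\mathbf r\|}{\|\mathbf r\|}.$$
Real and complex polynomials give the same minimum.

Let $K\not\ni0$ be compact and convex with nonempty interior. Let $\Phi$ map its exterior conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$, and put $\rho(K)=1/|\Phi(0)|$. By the Schwarz lemma, $\rho$ increases strictly with $K$. For a disc $\{|1-tz|\le\omega\}$ it equals $\omega$.

**Lemma 2.1** ([10]; see also [11, (5)]). *If $W(Z,I)\subset K$ and $\rho=\rho(K)$, then $e_k(Z)\le2\rho^k/(1-\rho^{k+1})$.*

Since $e_k\le1$, this implies $e_k(Z)\le3\rho^k$.

For $\gamma\in(0,1)$ and $\theta=\gamma\pi/2$, define
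$$K_\gamma=\{z:\ \operatorname{Re}z\le1,\ |1-c^2z|\le s\}.$$
Its boundary consists of the chord joining $1\pm\mathbf i\tan\theta$ and a circular arc through $1/(1+s)$. The disc condition is equivalent to
$$(1-\operatorname{Re}z)^2+c^2(\operatorname{Im}z)^2\le s^2(\operatorname{Re}z)^2.\tag{2.2}$$

For $\sigma\in[0,1]$, put $K_{\gamma,\sigma}=\{\operatorname{Re}z+\mathbf i\sigma\operatorname{Im}z:z\in K_\gamma\}$. In the coordinates $(1-\operatorname{Re}z,\operatorname{Im}z)/\operatorname{Re}z$, this is the right half of an ellipse with semi-axes $\sin\theta$ and $\sigma\tan\theta$. Therefore
$$K_{\gamma,\sigma}\subset K_{\gamma',\sigma'}\quad\text{if}\quad\gamma\le\gamma'\ \text{ and }\ \sigma\tan\tfrac{\gamma\pi}2\le\sigma'\tan\tfrac{\gamma'\pi}2.\tag{2.3}$$

**Lemma 2.2.** $\rho(K_\gamma)=\rho_\gamma:=\sin\frac{\gamma\pi}{3+\gamma}\big/\sin\frac{\pi}{3+\gamma}$.

*Proof.* We use the usual map of a lens, as in [11]. Put $\psi=\pi/2-\theta$ and
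$$\Lambda(z)=\frac{\tan\theta+\mathbf i(1-z)}{\tan\theta-\mathbf i(1-z)}.$$
This map sends the two corners to $0$ and $\infty$. It sends $1,\ 1/(1+s),\ 0,\ \infty$ to $1,\ e^{\mathbf i\psi},\ e^{2\mathbf i\psi},\ e^{\mathbf i\pi}$. So the exterior of $K_\gamma$ becomes the sector $\psi<\arg\Lambda<2\pi$.

With $q=\pi/(2\pi-\psi)=2/(3+\gamma)$, the function $(e^{-\mathbf i\psi}\Lambda)^q$ maps the exterior onto the upper half-plane. Consequently
$$\rho(K_\gamma)=\left|\frac{e^{\mathbf iq\psi}-e^{\mathbf iq(\pi-\psi)}}{e^{\mathbf iq\psi}-e^{-\mathbf iq(\pi-\psi)}}\right|=\frac{\sin q\theta}{\sin(q\pi/2)}.\qquad\square$$

### 2.2. Tau matrices as preconditioners

Our symbols have real, absolutely summable coefficients and the form
$$f(\phi)=\sum_{j\ge-1}f_je^{\mathbf ij\phi}.\tag{2.4}$$
For $n\ge2$, the Hessenberg Toeplitz matrix $T_n[f]=[f_{l-h}]_{l,h=1}^n$ depends only on the truncation $f^{[n]}(\phi)=\sum_{j=-1}^{n-1}f_je^{\mathbf ij\phi}$. Recall that
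$$\mathbf x^*T_n[f]\mathbf x=\frac1{2\pi}\int_{-\pi}^{\pi}f(\phi)\Big|\sum_jx_je^{\mathbf ij\phi}\Big|^2d\phi.\tag{2.5}$$

Let $Y$ be the $n\times n$ reversal matrix. Let $F$ be the Hankel matrix with $F_{lh}=-f_{l+h}$ for $l+h\le n-1$ and $F_{lh}=0$ otherwise. The Tau approximation [17] used in [1] is
$$\tau(\mathcal H(T_n[f]))=\mathcal H(T_n[f])+\tfrac12(F+YFY).\tag{2.6}$$
It is diagonalized by the sine transform. Its eigenvalues are $\operatorname{Re}f^{[n]}(l\pi/(n+1))$ for $1\le l\le n$; see [1, (2.1)–(2.3)].

## 3. Tau preconditioner for multilevel Hessenberg Toeplitz systems

We call $T_n[f]$ *$\theta$-sectorial* if $f$ has the form (2.4) and $|\operatorname{Im}f^{[n]}|\le\tan\theta\,\operatorname{Re}f^{[n]}$. Note that this is a condition on the truncated symbol.

For real $A$ and real symmetric $P$, define the Hermitian matrix
$$\mathcal M_\theta(A,P)=\begin{bmatrix}s\mathcal H(A)+\mathbf ic\,\mathcal S(A)&P-\mathcal H(A)\\P-\mathcal H(A)&s\mathcal H(A)-\mathbf ic\,\mathcal S(A)\end{bmatrix}.$$
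It is linear in the pair $(A,P)$, and $\mathcal M_\theta(I,I)=sI$. Its smallest eigenvalue is unchanged if $A$ is transposed, or if $A$ and $P$ are both tensored with an identity matrix.

**Lemma 3.1.** *If $B=T_n[f]$ is $\theta$-sectorial, then $\mathcal M_\theta(B,\tau(\mathcal H(B)))\succeq0$.*

*Proof.* Put $\zeta=s+\mathbf ic$, so that $|\zeta|=1$ and $\operatorname{Re}(\zeta f^{[n]})\ge0$. Given $\mathbf x,\mathbf y\in\mathbb C^n$ and an integer $M\ge1$, let
$$\mathbf v=(\mathbf v_1;0;\mathbf v_2;0;\dots;\mathbf v_{2M};0),\qquad \mathbf v_m=\begin{cases}\zeta^m\mathbf x,&m\text{ odd},\\ \zeta^mY\mathbf y,&m\text{ even},\end{cases}$$
where each $0$ is a single entry. Let $\widehat B=T_{2M(n+1)}[f^{[n]}]$. By (2.5), $\operatorname{Re}(\zeta\mathbf v^*\widehat B\mathbf v)\ge0$.

The zero entries prevent $f_{-1}$ from coupling different blocks. Since $f^{[n]}$ has degree less than $n$, only neighbouring blocks interact. The submatrix with rows in block $m+1$ and columns in block $m$ has entries $f^{[n]}_{n+1+l-h}$, so it equals $-FY$. Thus
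$$\mathbf v^*\widehat B\mathbf v=\sum_{m=1}^{2M}\mathbf v_m^*B\mathbf v_m-\sum_{m=1}^{2M-1}\mathbf v_{m+1}^*FY\mathbf v_m .$$
The terms of the last sum are alternately $\bar\zeta\,\mathbf y^*YFY\mathbf x$ and $\bar\zeta\,\mathbf x^*F\mathbf y$. Also $YBY=B^\top$. Multiply by $\zeta/M$, take real parts and let $M\to\infty$ to obtain
$$\operatorname{Re}(\zeta\mathbf x^*B\mathbf x)+\operatorname{Re}(\zeta\mathbf y^*B^\top\mathbf y)-\operatorname{Re}\big(\mathbf y^*(F+YFY)\mathbf x\big)\ge0 .$$
By (2.6), the left side is the quadratic form of $\mathcal M_\theta$ at $(\mathbf x;-\mathbf y)$. $\square$

**Lemma 3.2.** *Let $R=P-c^2A$. Then $\mathcal M_\theta(A,P)\succeq0$ if and only if*
$$\begin{bmatrix}sP&R\\R^\top&sP\end{bmatrix}\succeq0.\tag{3.1}$$
*For $P$ SPD, this is equivalent to $\|I-c^2P^{-1/2}AP^{-1/2}\|\le s$.*

*Proof.* Let $U=2^{-1/2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}$, $\mathcal H=\mathcal H(A)$ and $\mathcal S=\mathcal S(A)$. Then
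$$U\mathcal M_\theta U=\begin{bmatrix}P-(1-s)\mathcal H&\mathbf ic\,\mathcal S\\ \mathbf ic\,\mathcal S&(1+s)\mathcal H-P\end{bmatrix}.\tag{3.2}$$
Congruence by $\operatorname{diag}(\sqrt{1+s}\,I,\,-\mathbf i\sqrt{1-s}\,I)$ turns this into
$$\begin{bmatrix}(1+s)P-c^2\mathcal H&c^2\mathcal S\\-c^2\mathcal S&c^2\mathcal H-(1-s)P\end{bmatrix}=U\begin{bmatrix}sP&R\\R^\top&sP\end{bmatrix}U .$$
The last assertion follows by congruence with $\operatorname{diag}(P^{-1/2},P^{-1/2})$. $\square$

**Theorem 3.1.** *Let $A=\bigoplus_i(B_i+C_i^\top)$, where the $B_i$ and $C_i$ are $\theta$-sectorial and not all zero. Then $P=\bigoplus_i\tau(\mathcal H(B_i+C_i^\top))$ is SPD, and $Z=P^{-1/2}AP^{-1/2}$ satisfies*
$$\|I-Z\cos^2\theta\|\le\sin\theta .$$
*Hence GMRES on $Z$, with any restart length or none, satisfies $\|\mathbf r_k\|\le\sin^k\theta\,\|\mathbf r_0\|$.*

*Proof.* Lemma 3.1 and linearity give $\mathcal M_\theta(A,P)\succeq0$. By (2.5) applied to the truncated symbols, $\mathcal H(A)\succ0$. By (3.2), $P\succeq(1-s)\mathcal H(A)\succ0$. Lemma 3.2 gives the norm bound. In a cycle of length $l$, use the polynomial $(1-c^2z)^l$. $\square$

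With $\epsilon=\tan\theta$, this factor is $\epsilon/\sqrt{1+\epsilon^2}$. So, on this class, the Tau preconditioner satisfies the bound that [1, Theorem 3.1] proves for the ideal preconditioner $\mathcal H(A)$.

## 4. Applications to non-local evolutionary partial differential equations

We consider the problem of [1],
$$\partial_t^\alpha u=\mathcal Lu+\text{source},\qquad 0<t\le T,$$
on a box in $\mathbb R^d$, with given initial data and zero Dirichlet data. Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$. The operator $\mathcal L$ is the Laplacian, or a sum of Riesz or Riemann–Liouville derivatives of orders $\beta_i\in(1,2)$.

There are $N\ge2$ uniform time steps. In direction $i$ there are $m_i\ge2$ interior points with spacing $h_i$, and $J=\prod m_i$. Only these mesh parameters vary. Constants may depend on all other data.

### 4.1. Temporal and spatial discretization

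We call a symbol (2.4) *fractional of order* $\nu\in(0,1)\cup(1,2)$ if, with $\gamma=\min\{\nu,2-\nu\}$ and $\theta=\gamma\pi/2$, the following hold:

- **(F1)** $-f_j=\int_0^1r^{j-2}d\mu(r)$ for $j\ge2$, with a positive measure $\mu$, and $-f_j\sim C_fj^{-1-\nu}$ with $C_f>0$.
- **(F2)** $f(0)=0$ and $f_1+f_{-1}\le0$.
- **(F3)** $|\operatorname{Im}f|\le\tan\theta\,\operatorname{Re}f$.

**Lemma 4.1.** *Write $z=e^{\mathbf i\phi}$ and $w=|1-z|$, and let $\beta\in(1,2)$.*

*(a) The L1 symbol $g_\alpha=a_0+\sum_{j\ge1}(a_j-a_{j-1})z^j$, with $a_j=(j+1)^{1-\alpha}-j^{1-\alpha}$, is fractional of order $\alpha$.*

*(b) The symbol $-(1-t+tz)z^{-1}(1-z)^\beta$ is fractional of order $\beta$ for $t=0$ (shifted Grünwald [18]) and for $t=1-\beta/2$ (weighted and shifted Grünwald [19]).*

*(c) The fractional centered difference symbol $w^\beta$ [20] is the real part of a fractional symbol of order $\beta$.*

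*Proof.* (a) For $j\ge2$,
$$a_{j-1}-a_j=\alpha(1-\alpha)\int_0^1\!\!\int_0^1(j-1+u+v)^{-1-\alpha}\,du\,dv .$$
Since $x^{-1-\alpha}$ is the Laplace transform of a positive function, (F1) follows. Property (F2) is immediate, and (F3) is [1, Lemma 5.1].

(b) Write $(1-z)^\beta=\sum b_jz^j$. For $j\ge2$,
$$b_j=\frac{|\sin\pi\beta|}{\pi}\int_0^1r^{j-\beta-1}(1-r)^\beta dr,\qquad -f_j=(1-t)b_{j+1}+tb_j .$$
This gives (F1). In the two cases, $-(f_1+f_{-1})$ equals $1+b_2$ and $\beta(\beta-1)(\beta+2)/4$, which gives (F2).

With $\gamma=2-\beta$, we have $f=w^2(1-z)^{-\gamma}(1-t+tz)$. On $(0,\pi]$ the argument of $(1-z)^{-\gamma}$ is $\gamma(\pi-\phi)/2$. The argument of the last factor is nonnegative, and its derivative is $\operatorname{Re}\frac{tz}{1-t+tz}\le t$, because $t<1/2$. As $t\le\gamma/2$, we get $0\le\arg f\le\gamma\pi/2$. Conjugation covers negative $\phi$.

(c) Let $\gamma=2-\beta$. The Fourier coefficients of $w^{-\gamma}$ are
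$$q_j=\frac{(-1)^j\Gamma(1-\gamma)}{\Gamma(1-\frac\gamma2-j)\Gamma(1-\frac\gamma2+j)}=\frac s\pi\int_0^1r^{j-1+\gamma/2}(1-r)^{-\gamma}dr\qquad(j\ge0).$$
Put $g=q_0+2\sum_{j\ge1}q_jz^j$ for $z\ne1$, and let $f$ be the continuous extension of $w^2g$. Then $f$ has the form (2.4), and $\operatorname{Re}f=w^\beta$. The number
$$2(q_{j-1}-2q_j+q_{j+1})=\frac{2s}\pi\int_0^1r^{j-2+\gamma/2}(1-r)^\beta dr$$
equals $-f_j$ for $j\ge2$ and $-(f_1+f_{-1})$ for $j=1$. This proves (F1) and (F2).

For (F3), sum the geometric series under the integral and put $x=r^{-1/2}-r^{1/2}$. Since $dr/r\le|dx|$ and $|\sin\phi|\le w$,
$$|\operatorname{Im}g|=\frac{2s}\pi\int_0^1\frac{|\sin\phi|\,x^{-\gamma}}{x^2+w^2}\frac{dr}r\le\frac{2s}\pi\int_0^\infty\frac{w\,x^{-\gamma}}{x^2+w^2}dx=w^{-\gamma}\tan\theta.\qquad\square$$

**Lemma 4.2.** *A fractional symbol of order $\nu$ satisfies*
$$f(\phi)\sim-C_f\Gamma(-\nu)(-\mathbf i\phi)^\nu\qquad(\phi\to0),\tag{4.1}$$
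*and $\operatorname{Re}f(\phi)\ge c_0|\phi|^\nu$ on $[-\pi,\pi]$ for some $c_0>0$.*

*Proof.* For $\nu<1$, write $f=\sum f_j(e^{\mathbf ij\phi}-1)$. By dominated convergence of Riemann sums, as $\phi\downarrow0$,
$$\phi^{-\nu}f(\phi)\to-C_f\int_0^\infty t^{-1-\nu}(e^{\mathbf it}-1)\,dt=-C_f\Gamma(-\nu)(-\mathbf i)^\nu .$$
For $\nu>1$, use $e^{\mathbf it}-1-\mathbf it$ instead. This gives the same limit with $f(\phi)-\mathbf i\phi\sum jf_j$ in place of $f(\phi)$. Then $\operatorname{Re}f=O(\phi^\nu)$, so (F3) forces $\sum jf_j=0$. This proves (4.1).

The real part of the right side of (4.1) is $C_f|\Gamma(-\nu)|\,c\,|\phi|^\nu$. Finally, (F1) and (F2) give
$$\operatorname{Re}f(\phi)\ge\sum_{j\ge2}|f_j|(1-\cos j\phi),\tag{4.2}$$
which is positive for $0<|\phi|\le\pi$. $\square$

### 4.2. All-at-once system

Let $\kappa=(N/T)^\alpha/\Gamma(2-\alpha)$ and $B_N=T_N[g_\alpha]$. Let $G_J$ discretize $-\mathcal L$, and let $\tilde P$ be an SPD approximation of $\mathcal H(G_J)$. The matrix and the preconditioner of [1], with the scaling used in its proofs, are
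$$A=G_J\oplus\kappa B_N,\qquad P=\tilde P\oplus\kappa\,\tau(\mathcal H(B_N)).$$
As in [1, Theorem 5.1], we study GMRES on $Z=P^{-1/2}AP^{-1/2}$.

By a *standard scheme* we mean $G_J=\bigoplus_{i=1}^dG^{(i)}$ and $\tilde P=\bigoplus_{i=1}^d\tau(\mathcal H(G^{(i)}))$, where each direction has one of two forms.

- **Laplacian.** Here $G^{(i)}=h_i^{-2}T_{m_i}[2-2\cos\phi]$. We set $\beta_i=2$ and $K^{(i)}=\{1\}$.
- **Fractional.** Here $G^{(i)}=h_i^{-\beta_i}\big(k_{i,+}T_{m_i}[f]+k_{i,-}T_{m_i}[f]^\top\big)$, where $f$ is fractional of order $\beta_i$ and the constants $k_{i,\pm}\ge0$ are not both zero. We set $K^{(i)}=K_{2-\beta_i,\sigma_i}$ with $\sigma_i=|k_{i,+}-k_{i,-}|/(k_{i,+}+k_{i,-})$.

We also put $K^{(0)}=K_\alpha$. By Lemma 4.1, this covers the discretizations in all three examples of [1]. Riesz derivatives correspond to $\sigma_i=0$.

The upper bound holds more generally, under the following assumption.

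**Assumption 1.**

- **(i)** The sets $W(G_J,\tilde P)$ lie in one compact subset of the open right half-plane.
- **(ii)** For each $t>0$, the number of eigenvalues of $\tilde P$ below $t$ is bounded independently of $J$.
- **(iii)** There is a compact convex subset $\Omega$ of the open right half-plane with $W(G_J+\delta_1I,\tilde P+\delta_2I)\subset\Omega$, where $\delta_1,\delta_2\ge0$ may depend on $J$ but stay bounded.

The hypotheses of [1] include $\sigma(\tilde P^{-1}\mathcal H(G_J))\subset[\check a,\hat a]$ and a sector bound $\mu_\beta$ for the spatial symbol. They imply (i), and they imply (iii) with $\delta_1=\delta_2=0$ and
$$\Omega=\{\check a\le\operatorname{Re}z\le\hat a,\ |\operatorname{Im}z|\le\mu_\beta\operatorname{Re}z\}.\tag{4.3}$$
Condition (ii) is additional. Proposition 1 below verifies it for standard schemes.

## 5. Main results

### 5.1. Upper bounds for the preconditioner $P$

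**Lemma 5.1.** *Let $f$ be fractional of order $\nu$, with $\gamma$ and $\theta$ as in Section 4.1. For $n\ge2$ put $T_n=T_n[f]$, $\tau_n=\tau(\mathcal H(T_n))$ and $\eta_n=\sum_{j\ge n}|f_j|=O(n^{-\nu})$. Then:*

*(a) $T_n$ is $(\pi/4+\theta/2)$-sectorial.*

*(b) The eigenvalue of $\tau_n$ with index $l$ is at least $\frac{c_0}2\big(\frac{l\pi}{n+1}\big)^\nu$.*

*(c) $\mathcal M_\theta(T_n,\tau_n)\succeq-\eta_nI$ and $\tau_n-\mathcal H(T_n)\succeq-\eta_nI$.*

*(d) $W\big(T_n+\frac{2\eta_n}sI,\ \tau_n+(\frac{2\eta_n}s+\eta_n)I\big)\subset K_\gamma$.*

*Proof.* We have $f^{[n]}=f+\sum_{j\ge n}|f_j|e^{\mathbf ij\phi}$. By (4.2) and (F3),
$$\operatorname{Re}f^{[n]}\ge\eta_n,\qquad s\operatorname{Re}f^{[n]}-c\,|\operatorname{Im}f^{[n]}|\ge-\eta_n.\tag{5.1}$$
Adding these inequalities gives (a), because $(1+s)/c=\tan(\pi/4+\theta/2)$. Also $\operatorname{Re}f\le\operatorname{Re}f^{[n]}+\eta_n\le2\operatorname{Re}f^{[n]}$, so Lemma 4.2 gives (b).

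By (5.1), $T_n+(\eta_n/s)I$ is $\theta$-sectorial. Lemma 3.1 gives the first part of (c).

By (F1), the matrix $[-f_{l+h}]_{l,h=1}^n$ is a moment matrix, hence positive semidefinite. It differs from $F$ by a symmetric matrix with absolute row sums at most $\eta_n$. So $F\succeq-\eta_nI$, and (2.6) gives the second part of (c).

For the pair in (d), the common shift adds $2\eta_nI$ to $\mathcal M_\theta$. The extra shift of $\tau_n$ adds a matrix of norm $\eta_n$. Thus $\mathcal M_\theta\succeq0$, and Lemma 3.2 gives the disc condition. The second part of (c) gives $\operatorname{Re}z\le1$. $\square$

**Proposition 1.** *Every standard scheme satisfies Assumption 1 with $\Omega=\operatorname{conv}\bigcup_{i=1}^dK^{(i)}$.*

*Proof.* The Laplacian matrix is sectorial for every angle and equals its Tau approximation. So (i) follows from Lemma 5.1(a) and Theorem 3.1.

The eigenvalue of $\tau(\mathcal H(G^{(i)}))$ with index $l$ is at least a constant times $l^{\beta_i}$. This follows from Lemma 5.1(b) or, for the Laplacian, from the explicit eigenvalues. Hence (ii) holds.

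Replacing a real matrix $B$ by $(k_+B+k_-B^\top)/(k_++k_-)$ preserves the real part of its quadratic form. It multiplies the imaginary part by $(k_+-k_-)/(k_++k_-)$. Since $h_i^{-\beta_i}\eta_{m_i}$ is bounded, (iii) follows from Lemma 5.1(d) and (2.1). $\square$

The shifts in Lemma 5.1(d) matter only on the low eigenvectors of $P$. The next lemma shows that a bounded number of such directions costs only a constant factor.

**Lemma 5.2.** *Let $K$ be as in Section 2.1 with $1\in K$, and let $\rho(K)<\omega<1$. There is $\delta>0$ such that, for all $m$ and $M$, there is a constant $C$ with the following property. Suppose that $Z$ is real, that $\|Z\|,\|Z^{-1}\|\le M$, and that $\operatorname{dist}(\mathbf v^*Z\mathbf v,K)\le\delta$ for all unit vectors $\mathbf v$ in a complex subspace of codimension at most $m$. Then $e_k(Z)\le C\omega^k$ for all $k$.*

*Proof.* Put $\rho=\rho(K)$, $\mathcal C=\{|\Phi|=\omega/\rho\}$ and $\delta=\frac12\operatorname{dist}(\mathcal C,K)$. The curve $\mathcal C$ encloses $K$, and $0$ lies outside it. All constants below depend only on $K,\omega,m,M$.

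Let $\Pi$ be the orthogonal projector onto the subspace, and put $Z_0=\Pi Z\Pi+I-\Pi$. The field of values of $Z_0$ is within $\delta$ of $K$. Hence $R_0(z)=(zI-Z_0)^{-1}$ has norm at most $1/\delta$ on and outside $\mathcal C$.

Moreover, $Z-Z_0=UV^*$, where $U$ and $V$ have at most $2m$ columns, $\|U\|\le2M+1$ and $\|V\|\le1$. Put $Q(z)=I-V^*R_0(z)U$ and $D(z)=\det Q(z)$. The Woodbury formula gives
$$D(z)(zI-Z)^{-1}=D(z)R_0(z)+R_0(z)U\operatorname{adj}(Q(z))V^*R_0(z).\tag{5.2}$$
Both $D$ and the right side of (5.2) are analytic and bounded by a constant on and outside $\mathcal C$. Since $Q(0)^{-1}=I-V^*Z^{-1}U$, we also have $|D(0)|\ge c_1>0$.

Let $p$ be the polynomial part of $D\Phi^k$ at infinity. It has degree $k$, and $p-D\Phi^k=O(1/z)$. In Cauchy's formula on a large circle we may therefore replace $p$ by $D\Phi^k$. Contracting the circle to $\mathcal C$ gives
$$p(Z)=\frac1{2\pi\mathbf i}\oint_{\mathcal C}\Phi(z)^kD(z)(zI-Z)^{-1}dz,$$
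$$p(0)=D(0)\Phi(0)^k+\frac1{2\pi\mathbf i}\oint_{\mathcal C}\Phi(z)^kD(z)\frac{dz}z,$$
where the first integrand is understood through (5.2). Thus
$$\|p(Z)\|\le C_1(\omega/\rho)^k,\qquad|p(0)|\ge\rho^{-k}(c_1-C_1\omega^k).$$
Once $C_1\omega^k\le c_1/2$, the polynomial $p/p(0)$ gives the claim. For the finitely many smaller $k$, use $e_k\le1$. $\square$

**Theorem 5.1.** *Let Assumption 1 hold, and put $K=\operatorname{conv}(K_\alpha\cup\Omega)$. For every $\omega\in(\rho(K),1)$ there is a constant $C$, independent of $k$ and of the mesh, such that*
$$e_k(Z)\le C\omega^k .$$
*For a standard scheme one may take $K=\operatorname{conv}\bigcup_{i=0}^dK^{(i)}$. Then $\rho(K)\le\rho_\gamma$, where $\gamma=\max\{\alpha,2-\beta_1,\dots,2-\beta_d\}$.*

*Proof.* By Lemma 5.1(a), Theorem 3.1, Assumption 1(i) and (2.1), the sets $W(A,P)$ lie in a fixed compact subset of the open right half-plane. Hence $\|Z\|$ and $\|Z^{-1}\|$ are uniformly bounded.

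The product $\kappa\eta_N$ is bounded. So Lemma 5.1(d), Assumption 1(iii) and (2.1) give bounded $\delta_1',\delta_2'\ge0$ with
$$W(A+\delta_1'I,\,P+\delta_2'I)\subset K .$$
Let $\mathbf v$ be a unit vector in the span of the eigenvectors of $P$ with eigenvalue at least $t$. Put $\mathbf x=P^{-1/2}\mathbf v$, so that $\|\mathbf x\|^2\le1/t$. For some $z\in K$,
$$\mathbf v^*Z\mathbf v=z+(\delta_2'z-\delta_1')\|\mathbf x\|^2 .$$
A sufficiently large $t$, independent of the mesh, makes the last term smaller in modulus than the $\delta$ of Lemma 5.2.

The codimension of this span is at most the product of the numbers of eigenvalues below $t$ of $\tilde P$ and of $\kappa\tau(\mathcal H(B_N))$. It is bounded by Assumption 1(ii) and Lemma 5.1(b). Lemma 5.2 now applies.

The assertions about standard schemes follow from Proposition 1, (2.3) and Lemma 2.2. $\square$

**Remark 1.** Lemmas 5.7 and 5.8 of [1] place $W(A,P)$ in the rectangle
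$$\mathcal R=\{\check b\le\operatorname{Re}z\le\hat b,\ |\operatorname{Im}z|\le\varsigma\},$$
where $\check b=\min\{\check a,\frac12\}$, $\hat b=\max\{\hat a,\frac32\}$ and $\varsigma=\max\{\mu_\beta\hat a,\frac32\tan\frac{\alpha\pi}2\}$. Put $t=\check b/(\check b\hat b+\varsigma^2)$. Every $z\in\mathcal R$ satisfies $t|z|^2\le\operatorname{Re}z$, and hence $|1-tz|^2\le1-t\check b$.

Already for the choice (4.3), $K$ is a proper subset of $\mathcal R$, as it does not contain all four corners. Therefore
$$\rho(K)<\rho(\mathcal R)<(1-t\check b)^{1/2}.$$
The right side is the factor given by the argument of [1]. It equals $\omega_0$ for the values $\check b=\frac12$, $\hat b=\frac32$ used there. The middle term is the factor that Lemma 2.1 gives for the rectangle.

The constant in Theorem 5.1 is not explicit. The following bounds are.

**Theorem 5.2.** *(a) For a standard scheme, with $\gamma$ as in Theorem 5.1, GMRES on $Z$ with any restart length or none satisfies*
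$$\|\mathbf r_k\|\le\sin^k\tfrac{(1+\gamma)\pi}4\,\|\mathbf r_0\| .$$

*(b) Suppose that $\tilde P=G_J$, as for the Laplacian, and that*
$$\lambda_{\min}(G_J)\,T^\alpha\,\Gamma(2-\alpha)\sin\tfrac{\alpha\pi}2\ge2.\tag{5.3}$$
*Then GMRES on $Z$ with any restart length or none satisfies $\|\mathbf r_k\|\le\sin^k\frac{\alpha\pi}2\,\|\mathbf r_0\|$. Moreover, with $P_\star=P+\kappa a_{N-1}I$ and $Z_\star=P_\star^{-1/2}AP_\star^{-1/2}$,*
$$e_k(Z_\star)\le3\rho_\alpha^k\qquad\text{for all }k .$$

*Proof.* Part (a) follows from Lemma 5.1(a) and Theorem 3.1.

For (b), let $\theta=\alpha\pi/2$ and $\eta=\kappa\eta_N=\kappa a_{N-1}$. Since $a_{N-1}\le N^{-\alpha}$, condition (5.3) gives $s\lambda_{\min}(G_J)\ge2\eta$. Hence $\mathcal M_\theta(G_J,G_J)\succeq2\eta I$.

Lemma 5.1(c) now gives $\mathcal M_\theta(A,P)\succeq\eta I$, and so $\mathcal M_\theta(A,P_\star)\succeq0$. It also gives $P_\star\succeq\mathcal H(A)$. By Lemma 3.2, $\|I-c^2Z\|\le s$ and $W(A,P_\star)\subset K_\alpha$. Apply Lemmas 2.1 and 2.2. $\square$

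When $\gamma=\alpha$, the factor in (a) is already below $\omega_0$, because $2+2s<3+6s^2$. The matrix $P_\star$ has the same eigenvectors as $P$ and costs the same to apply.

### 5.2. Lower bounds and the exact convergence factor

We show that each boundary point of $K_\gamma$ is an approximate eigenvalue on fine meshes. The arc comes from vectors concentrated near an end of the interval. The chord comes from oscillating vectors in its interior.

For a finitely supported sequence $\xi=(\xi_j)_{j\ge1}$, put
$$\mathfrak t(\xi)=\sum_{l,h}f_{l-h}\bar\xi_l\xi_h,\qquad\mathfrak h(\xi)=\frac12\sum_{l,h}|f_{l+h}|\bar\xi_l\xi_h .$$
For a fractional symbol $f$ and all large $n$, (2.6) gives $\xi^*T_n\xi=\mathfrak t(\xi)$ and $\xi^*\tau_n\xi=\operatorname{Re}\mathfrak t(\xi)+\mathfrak h(\xi)$.

**Lemma 5.3.** *Let $f$ be fractional of order $\nu$. Every point on the arc of $\partial K_\gamma$ is a limit of quotients $\mathfrak t(\xi)/(\operatorname{Re}\mathfrak t(\xi)+\mathfrak h(\xi))$.*

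*Proof.* Take $\varphi\in C_c^\infty(0,\infty)$ and $\xi_j=\varphi(j/L)$. As $L\to\infty$,
$$L^{\nu-1}\mathfrak t(\xi)\to-C_f\Gamma(-\nu)\int_0^\infty\bar\varphi\,\partial^\nu\varphi\,dt,\qquad L^{\nu-1}\mathfrak h(\xi)\to\frac{C_f}2\iint\frac{\bar\varphi(t)\varphi(t')}{(t+t')^{1+\nu}}dt\,dt'.\tag{5.4}$$
Here $\partial^\nu$ is the left Riemann–Liouville derivative. Its multiplier under the transform $\int\varphi(t)e^{\mathbf ixt}dt$ is $(-\mathbf ix)^\nu$.

The second limit is a limit of Riemann sums. For the first, substitute $\phi=x/L$ in (2.5) and use (4.1). Dominated convergence applies because $|f(\phi)|\le C|\phi|^\nu$ and, by two summations by parts,
$$\Big|L^{-1}\sum_j\xi_je^{\mathbf ijx/L}\Big|\le C(1+|x|)^{-2}\qquad(|x|\le\pi L).$$

Now write $\varphi(t)=t^{(\nu-1)/2}u(\log t)$ and $u(x)=\int e^{\mathbf iyx}\hat u(y)\,dy$. Then $\varphi$ is a superposition of the powers $t^\lambda$, $\lambda=\frac{\nu-1}2+\mathbf iy$, with a Schwartz weight. We have
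$$\partial^\nu t^\lambda=\frac{\Gamma(\lambda+1)}{\Gamma(\lambda+1-\nu)}t^{\lambda-\nu},\qquad\int_0^\infty\frac{t'^\lambda\,dt'}{(t+t')^{1+\nu}}=\frac{|\Gamma(\lambda+1)|^2}{\Gamma(1+\nu)}t^{\lambda-\nu}.$$
The reflection formula gives
$$\frac{\Gamma(\lambda+1)}{\Gamma(\lambda+1-\nu)}=\frac{|\Gamma(\lambda+1)|^2}\pi\cos\Big(\frac{\nu\pi}2-\mathbf i\pi y\Big),\qquad|\Gamma(-\nu)|\,\Gamma(1+\nu)=\frac\pi{2sc}.$$
Also $\int t^{\lambda-\nu}\bar\varphi(t)\,dt=2\pi\overline{\hat u(y)}$. With $m(y)=2C_f|\Gamma(-\nu)|\,|\Gamma(\lambda+1)|^2$, the two limits in (5.4) are therefore
$$\int(c\cosh\pi y\pm\mathbf is\sinh\pi y)\,m(y)|\hat u(y)|^2dy\qquad\text{and}\qquad sc\int m(y)|\hat u(y)|^2dy .$$
The sign is that of $1-\nu$.

Take $u(x)=e^{\mathbf iy_0x}u_0(\varepsilon x)$ with a fixed nonzero $u_0\in C_c^\infty(\mathbb R)$, and let $\varepsilon\to0$. Then $|\hat u|^2$ concentrates at $y_0$. By Stirling's formula, $m(y)\cosh\pi y$ grows only polynomially. So the quotient tends to
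$$\frac{\cosh\pi y_0\pm\mathbf i\tan\theta\sinh\pi y_0}{\cosh\pi y_0+s}.$$
These points give equality in (2.2) and have real part less than $1$. They tend to the two corners as $y_0\to\pm\infty$. Their closure is the whole arc. $\square$

**Lemma 5.4.** *Let $f$ be fractional of order $\nu$, let $\kappa_n\asymp n^\nu$, and let $q\in[0,1]$ with $\sigma=|2q-1|>0$. With an identity matrix $I$ of fixed size, suppose that*
$$A_n=I\otimes\kappa_n\big(qT_n+(1-q)T_n^\top\big)+E_n,\qquad P_n=I\otimes\kappa_n\tau_n+E_n',$$
*where $E_n,E_n'$ are real and bounded in norm, and $E_n'$ is symmetric positive semidefinite. Then $Z_n=P_n^{-1/2}A_nP_n^{-1/2}$ satisfies*
$$\liminf_{n\to\infty}e_k(Z_n)\ge\rho(K_{\gamma,\sigma})^k\qquad\text{for every }k .$$
*If $\sigma=1$, then also $\liminf_ne_1(Z_n)\ge\sin\theta$.*

*Proof.* By Lemma 5.1(b), $P_n^{-1}$ is bounded. Put $A_n'=I\otimes\kappa_nT_n$ and $Z_n'=P_n^{-1/2}A_n'P_n^{-1/2}$. Call $z$ *attained* if
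$$\min_{\|\mathbf v\|=1}\Big(\|(Z_n'-z)\mathbf v\|+\|(Z_n'^\top-\bar z)\mathbf v\|+\|P_n^{-1/2}\mathbf v\|\Big)\to0.\tag{5.5}$$
The attained points form a closed set.

*Step 1: the arc is attained.* By Lemma 5.1(c), there is a constant $b\ge0$ with $\mathcal M_\theta(A_n'+bI,P_n+bI)\succeq0$. Put $V_n=(I-c^2Z_n')/s$. Lemma 3.2 gives
$$\mathcal N_n=\begin{bmatrix}I+bP_n^{-1}&V_n+sbP_n^{-1}\\V_n^\top+sbP_n^{-1}&I+bP_n^{-1}\end{bmatrix}\succeq0 .$$
The diagonal blocks are bounded. Hence $\mathcal N_n$, $Z_n'$ and $Z_n$ are bounded.

Let $z$ lie on the arc, so that $\zeta=(1-c^2z)/s$ has modulus one. Given $\varepsilon>0$, choose $\xi$ from Lemma 5.3 with quotient within $\varepsilon$ of $z$. Put $\mathbf x=\mathbf e_1\otimes\xi$ and $\mathbf v=P_n^{1/2}\mathbf x/\|P_n^{1/2}\mathbf x\|$. Since $\kappa_n\to\infty$, we have $P_n^{-1/2}\mathbf v\to0$, and $\mathbf v^*Z_n'\mathbf v$ tends to that quotient.

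For $\mathbf w=(-\zeta\mathbf v;\mathbf v)$ it follows that
$$\mathbf w^*\mathcal N_n\mathbf w=2-2\operatorname{Re}(\bar\zeta\,\mathbf v^*V_n\mathbf v)+o(1)\le2c^2\varepsilon/s+o(1).$$
Positivity gives $\|\mathcal N_n\mathbf w\|^2\le\|\mathcal N_n\|\,\mathbf w^*\mathcal N_n\mathbf w$, while
$$\mathcal N_n\mathbf w=(V_n\mathbf v-\zeta\mathbf v;\ \mathbf v-\zeta V_n^\top\mathbf v)+o(1).$$
So the upper limit of the left side of (5.5) is $O(\sqrt\varepsilon)$. As $\varepsilon$ is arbitrary, $z$ is attained.

*Step 2: the chord is attained.* Fix $\phi\in(0,2\pi)$ and put $z=f(\phi)/\operatorname{Re}f(\phi)$. Let $\chi\ne0$ be Lipschitz and supported in $[\frac13,\frac23]$, and put $\xi_j=e^{-\mathbf ij\phi}\chi(j/n)$. Comparing the shifts of $\chi$ with $\chi$ gives
$$\|(T_n-f(\phi))\xi\|+\|(T_n^\top-\overline{f(\phi)})\xi\|\le C\|\xi\|\sum_j|f_j|\min\{|j|/n,1\}=O(n^{-\min\{\nu,1\}})\|\xi\| .$$
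The Hankel terms of (2.6) act on $\xi$ only through coefficients $f_j$ with $j\ge n/3$. They contribute $O(n^{-\nu})\|\xi\|$.

Thus, for $\mathbf x=\mathbf e_1\otimes\xi$, we have $\mathbf x^*P_n\mathbf x\asymp\kappa_n\|\mathbf x\|^2$. Since $\nu<2$, we also have
$$\|(A_n'-zP_n)\mathbf x\|+\|(A_n'^\top-\bar zP_n)\mathbf x\|=O(1+n^{\nu-1})\|\mathbf x\|=o(\kappa_n^{1/2})\|\mathbf x\| .$$
The vector $\mathbf v=P_n^{1/2}\mathbf x/\|P_n^{1/2}\mathbf x\|$ now verifies (5.5).

The point $z$ has real part $1$ and depends continuously on $\phi$. By (4.1), it tends to the two corners as $\phi\to0$ and $\phi\to2\pi$. So the whole chord is attained.

*Step 3: an initial residual.* We have $Z_n=qZ_n'+(1-q)Z_n'^\top+P_n^{-1/2}E_nP_n^{-1/2}$. By Steps 1 and 2, each $z\in\partial K_{\gamma,\sigma}$ therefore has unit vectors $\mathbf v=\mathbf v(n)$ with
$$(Z_n-z)\mathbf v\to0,\qquad(Z_n^\top-\bar z)\mathbf v\to0 .$$
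The conjugate vectors serve for $\bar z$. Vectors belonging to distinct points $z,z'$ are asymptotically orthogonal, because
$$(z-z')\mathbf v'^*\mathbf v=\mathbf v'^*(z-Z_n)\mathbf v+\big((Z_n^\top-\bar z')\mathbf v'\big)^*\mathbf v\to0 .$$

Take distinct boundary points $z_1,\dots,z_m$ in the open upper half-plane, with $2m>k$, and positive weights $w_j$ with sum $1$. Put
$$\mathbf r=\sum_j\sqrt{w_j/2}\,(\mathbf v_j+\bar{\mathbf v}_j),\qquad\varpi=\sum_j\frac{w_j}2(\delta_{z_j}+\delta_{\bar z_j}).$$
The vector $\mathbf r$ is real. The Gram matrix of $\mathbf r,Z_n\mathbf r,\dots,Z_n^k\mathbf r$ converges to that of $1,z,\dots,z^k$ in $L^2(\varpi)$. The limit is positive definite, so the least-squares minima converge. Hence
$$\liminf_ne_k(Z_n)^2\ge\min_{\deg p\le k,\ p(0)=1}\int|p|^2d\varpi.\tag{5.6}$$

Let $\varpi_0$ be the harmonic measure at $0$ of the exterior of $K_{\gamma,\sigma}$. It is atomless and symmetric under conjugation. So it is a weak limit of such measures $\varpi$, and its Gram matrix is positive definite. Therefore (5.6) holds for $\varpi_0$ as well.

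As in the Bernstein–Walsh inequality, $|p/\Phi^k|^2$ is subharmonic on the exterior, including infinity, and has boundary values $|p|^2$. Thus
$$\int|p|^2d\varpi_0\ge|\Phi(0)|^{-2k}=\rho(K_{\gamma,\sigma})^{2k}.$$

For the last assertion, take $k=m=1$ and $z_1=1+\mathbf i\tan\theta$. The minimum in (5.6) is then $\sin^2\theta$. $\square$

We can now state the main result.

**Theorem 5.3.** *(a) For any fixed real matrix $G_J$, any SPD $\tilde P$ and every $k$,*
$$\liminf_{N\to\infty}e_k(Z)\ge\rho_\alpha^k,\qquad\liminf_{N\to\infty}e_1(Z)\ge\sin\tfrac{\alpha\pi}2 .$$
*The same bounds hold for $Z_\star$.*

*(b) Consider a standard scheme in which one of the sets $K^{(0)},\dots,K^{(d)}$, say $K$, contains all the others. Let $\mathcal E_k$ be the supremum of $e_k(Z)$ over all meshes. Then $\mathcal E_k\ge\rho(K)^k$ for all $k$, and $\lim_k\mathcal E_k^{1/k}=\rho(K)$.*

*(c) In particular, for a standard scheme with $\beta_i\ge2-\alpha$ for all $i$, which always holds for the Laplacian,*
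$$\lim_{k\to\infty}\mathcal E_k^{1/k}=\rho_\alpha=\frac{\sin\frac{\alpha\pi}{3+\alpha}}{\sin\frac{\pi}{3+\alpha}} .$$

*Proof.* For (a), apply Lemma 5.4 with $f=g_\alpha$, $q=1$, $E_N=G_J\otimes I_N$ and $E_N'=\tilde P\otimes I_N$. For $Z_\star$, add the bounded term $\kappa a_{N-1}I$ to $E_N'$.

In (b), Theorem 5.1 gives $\limsup_k\mathcal E_k^{1/k}\le\rho(K)$. If $K=K^{(0)}$, the lower bound is (a). If $K=K^{(i)}$ with $i\ge1$, then $K\supset K_\alpha$ forces direction $i$ to be fractional with $\sigma_i>0$. Fix all other mesh sizes, permute the Kronecker factors and let $m_i\to\infty$ in Lemma 5.4.

In (c), (2.3) shows that $K^{(0)}=K_\alpha$ contains every $K^{(i)}$. Apply (b) and Lemma 2.2. $\square$

## 6. Numerical values of the bounds

Take the Laplacian on the unit square with $T=1$, as in the first example of [1]. Here $\lambda_{\min}(G_J)\ge16$, so (5.3) holds for all $\alpha\ge0.1$.

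The table evaluates the proved formulas for a residual reduction of $10^{-8}$; no experiments are reported. The steps needed in the worst case come from Theorem 5.3(a) and apply to both $P$ and $P_\star$. The last column comes from Theorem 5.2(b).

| $\alpha$ | $\omega_0$ | $\rho_\alpha$ | Steps sufficient by (1.1) | Steps needed in the worst case | Steps sufficient with $P_\star$ |
|---|---|---|---|---|---|
| 0.2 | 0.864 | 0.235 | 127 | at least 13 | 14 |
| 0.5 | 0.957 | 0.555 | 424 | at least 32 | 34 |
| 0.8 | 0.994 | 0.835 | 3233 | at least 103 | 109 |

As $\alpha\to1$,
$$1-\omega_0\sim\frac{\pi^2}{72}(1-\alpha)^2,\qquad1-\rho_\alpha\sim\frac\pi4(1-\alpha).$$
The iteration counts observed in [1] are smaller than those in the table. This is consistent with Theorem 5.3, since they concern particular right-hand sides and $N\le256$.

## 7. Conclusions

For standard schemes with the Laplacian or with $\beta_i\ge2-\alpha$, the Tau preconditioner of [1] has worst-case asymptotic GMRES factor exactly $\rho_\alpha$. Changing its spatial part cannot lower this factor. More generally, the exact factor is determined whenever one of the sets $K^{(i)}$ contains the others.

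When none of these sets contains the others, Theorem 5.1 still improves the asymptotic factor of [1], but we have not shown that it is sharp. We also have not obtained an explicit constant in that theorem for the unshifted preconditioner.
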